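# The Price of Paying Upfront in Online Classification with Paid Stochastic Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online classification with paid stochastic experts, the learner fixes every payment before hearing any advice. We ask how much this restriction costs. Suppose that paying the experts one at a time achieves cost $s$, measured as mistakes plus weighted payments. We show that paying upfront achieves cost $\sqrt{4s/3}$, and that this is tight within a factor of two. Paying in $r$ batches achieves $s^{1-\mathcal O((\ln r)/r)}$, and the exponent cannot exceed $1-1/(r+1)$. For experts with posted prices, the exponent is exactly $1-1/(r+1)$. None of these bounds depends on the number $K$ of experts. Finally, when the productivity functions are unknown and $L$-Lipschitz, the minimax regret against the best $r$-batch policy over a long horizon $T$ is $\widetilde\Theta(\sqrt K L^{1/3}T^{2/3})$ for every $r$.

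## 1 Introduction

Van der Hoeven et al. (2023) introduced a model of online binary classification in which advice has to be bought. An expert $j\in[K]$ who receives $c\in[0,1]$ reports the correct label with probability $p_j(c)$, where $p_j$ is called a *productivity function*. The learner pays all experts, aggregates their advice, and is charged for its mistakes plus $\lambda$ times its payments.

In that protocol all payments are made *upfront*, which can be wasteful. Take two experts who err with probability $q<\frac12$ whatever they are paid, a third with $p_3(c)=(1+c)/2$, and $\lambda=q$. The best upfront cost is concave in the third payment, being a minimum of affine functions. It equals $q$ at both $c=0$ and $c=1$, so its minimum is $q$. Now consider a learner who first listens to the two free experts, and pays the third $c=1$ only if they disagree. Its cost is
$$q^2+2q(1-q)\,q\le 3q^2. \tag{1}$$

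Waiting can therefore square the cost. Could a larger pool of experts do better than squaring it? And how many batches of payments are needed to obtain most of the benefit?

Let $\mathrm{OPT}_r$ be the smallest expected cost of one classification when the productivity functions are known, each expert is paid at most once, and payments are made in at most $r$ batches. Let $\mathrm{OPT}_\infty=\mathrm{OPT}_K$ be the fully sequential optimum. The quantity $\mathrm{OPT}_1$ is the Bayes-optimal cost in the original protocol, and the benchmark of Van der Hoeven et al. (2023) is an upper bound on it.

The main difficulty is that a payment cannot be revised. An expert consulted cheaply in an early batch is no longer available at high accuracy later. Thus buying all cheap advice first can destroy options on which a sequential policy relies. Our approach is to run the sequential policy on *fabricated* advice and settle its queries later, in batches. The fabricated advice is drawn from a one-dimensional stock of evidence, which the real advice replenishes. Only the initial stock is counterfeit, so the main loss is incurred once rather than once per batch.

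The following result collects Lemma 4.1 and Theorems 4.5, 5.2 and 5.3.

**Theorem 1.1.** *For all $K$, $\lambda$, $r$ and all productivity functions,*
$$\mathrm{OPT}_1\le\sqrt{\tfrac43\,\mathrm{OPT}_\infty}\qquad\text{and}\qquad \mathrm{OPT}_r\le 2e^{4r}\,\mathrm{OPT}_\infty^{\,1-(23+10\ln r)/r}.$$
*If the experts have posted prices, then $\mathrm{OPT}_r\le 60r\,\mathrm{OPT}_\infty^{\,r/(r+1)}$. For no $r$ is an exponent larger than $r/(r+1)$ possible, even with posted prices.*

By (1), the first inequality is tight within a factor of two. For general productivity functions and $r\ge2$, our bounds on the distance of the exponent from one differ by a factor $\mathcal O(\ln r)$.

In Section 6 we show that these savings can be learned online, at a minimax rate that does not depend on $r$. In example (1) with random labels, every upfront learner has expected total cost at least $qT$, whereas our two-batch learner has cost at most $3q^2T+\widetilde{\mathcal O}(T^{2/3})$.

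### 1.1 Related Work

Van der Hoeven et al. (2023) prove $\mathcal O(K^2(\ln T)\sqrt T)$ regret against an exponential upper bound on $\mathrm{OPT}_1$. Merlis et al. (2025) and Kim et al. (2026) study paid features in linear and logistic regression. The former obtain the rate $T^{2/3}$ when the effect of payments is unknown. Payments are upfront in all three works.

Buying observations sequentially is the subject of active hypothesis testing (Chernoff, 1959), where experiments can be repeated at will. With two hypotheses and a fixed sample size, adaptivity does not improve the error exponents (Hayashi, 2009). Kazemi et al. (2025) prove a non-asymptotic result of this kind under information constraints. Allowing early stopping improves the total cost by a constant factor (Naghshvar and Javidi, 2013), and Li et al. (2026) find a factor of four in a weak-signal limit. Paid experts cannot be reused, and we find a polynomial gap.

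The closest results on batches concern stochastic submodular cover. There, $r$ rounds of adaptivity lose a factor of about $Q^{1/r}$, where $Q$ is the coverage target (Agarwal et al., 2019; Ghuge et al., 2021). Those results require fixed item costs and a submodular objective. Bayes accuracy is not submodular: a second identical expert adds nothing, while a third does help. Nielsen et al. (2025) show that a fixed testing order loses a factor of two in evaluating $k$-of-$n$ functions, but they allow stopping after every test.

We borrow several ideas. Following a random path of an adaptive policy is standard in stochastic probing (Gupta et al., 2017). Bhattacharyya bounds on the error of a vote are classical, and Kontorovich and Avital (2025) give sharp versions. Our replenished stock is inspired by embezzling states (van Dam and Hayden, 2003). Section 6 uses optimism, discretization (Kleinberg, 2004), and the lower bound technique of Auer et al. (2002).

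## 2 Preliminaries

A *query* $(j,c)$ *spends* $\lambda c$ and returns advice $Z_j\in\{-1,1\}$. The advice equals the label $y$ with probability $p_j(c)$, independently of everything else. A deterministic *policy* $\pi$ is a binary tree with queries at its internal nodes and predictions at its leaves, in which no path queries an expert twice. It is an *$r$-batch policy* if its queries can be issued in at most $r$ groups, each determined by the answers to earlier groups.

The cost $J(\pi)$ is the error probability plus the expected spending when $y$ is uniform. Then $\mathrm{OPT}_r\le\frac12$ is the infimum of $J$ over $r$-batch policies, and randomization does not lower it. The uniform label is no restriction. If we multiply all advice and the final prediction by one random sign, the cost becomes $J(\pi)$ under either label.

Until Section 6 the productivity functions are known and arbitrary. By flipping advice, we may assume that every query has accuracy $p\ge\frac12$. Its *weight* and *size* are
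$$w=\tfrac12\ln\frac p{1-p}\in[0,\infty],\qquad a(w)=\min\{w,w^2\}.$$
For finite $w$ we have $\mathbb P_y(Z=z)=e^{ywz}/(2\cosh w)$.

Let $P_y(v)$ be the probability of reaching node $v$ under label $y$, and let $\bar P=(P_++P_-)/2$. Let $Q(v)$ be this probability when all answers are fair coins. With the product taken over the queries leading to $v$,
$$\sqrt{P_+(v)P_-(v)}=Q(v)B(v),\qquad B(v)=\prod\frac1{\cosh w}\le \exp\Big(-\tfrac25\sum a(w)\Big). \tag{2}$$
The inequality uses $\ln\cosh w\ge w^2/2-w^4/12$ for $w\le1$, and convexity for $w\ge1$.

Consider the weighted majority vote of a fixed set of queries, with ties broken at random. Under either label it errs with probability $\frac12\sum\min\{P_+,P_-\}$, where the sum runs over answer vectors. By (2),
$$\mathbb P_y(\text{weighted majority errs})\le\tfrac12\prod\frac1{\cosh w}. \tag{3}$$

To see the obstacles, consider the simpler case of *posted prices*. Here $p_j$ equals $\frac12$ below a threshold $c_j^*$ and is constant from $c_j^*$ onwards, and we call $\lambda c_j^*$ the *price* of expert $j$. Given a policy of cost $s$, set $X_i=s^{1-i/(r+1)}$. In batch $i$, buy all remaining experts of price at most $X_i$, and stop if the policy can be run to completion. By Markov's inequality, we continue past batch $i$ with probability at most $s/X_i$. The total cost is therefore $\mathcal O(rKs^{r/(r+1)})$.

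The first obstacle is the factor $K$, which makes this bound vacuous for a large pool of weak experts. The second is that the strategy breaks down without posted prices: its first batch may use up every expert at low accuracy.

## 3 Algorithm

Algorithm 1, which we call DEFER, converts a sequential policy into a batched one. It keeps a list $S$ of pending queries and a *balance* $x\in\mathbb R$. We identify $S$ with its list of weights and write $a(S)$ for its total size.

Fix an integer $r\ge1$ and a real $b\ge1$. Define
$$\psi(\eta)=\max\big\{1,\min\{r,1/|\eta|\}\big\},\qquad \ell_w(\eta)=\frac w\omega\ln\cosh(\omega\eta)\quad\text{with }\omega=\min\{w,r\},$$
and set $\ell_0=0$. Let $\Lambda_\emptyset$ satisfy $\Lambda_\emptyset''=2b\psi$ and $\Lambda_\emptyset(0)=\Lambda_\emptyset'(0)=0$. For $a(S)<b$, put
$$\Lambda_S=\Lambda_\emptyset-\sum_{w\in S}\ell_w,\qquad g_S(x)=\inf_{\eta\in\mathbb R}e^{\Lambda_S(\eta)-\eta x}.$$

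> **Algorithm 1: DEFER**
>
> **Require:** a policy $\pi$ and parameters $r,b$.
>
> **Initialize:** start at the root with $S=\emptyset$. Draw $x$ with density proportional to $e^{-|x|}g_\emptyset(x)$.
>
> **While** the current node holds a query $(j,c)$, of weight $w$:
>
> - **If** $a(S)+a(w)<b$, *withdraw*. Add the query to $S$. With this updated $S$, draw $f\in\{-1,1\}$ with probability proportional to $g_S(x-wf)$. Set $x\leftarrow x-wf$ and move to child $f$.
> - **Otherwise** issue $(j,c)$ and all queries of $S$ as one batch. *Deposit* the advice of the pending experts by setting $x\leftarrow x+\sum_{i\in S}w_iZ_i$. Set $S\leftarrow\emptyset$ and move to child $Z_j$.
>
> **Predict** the label of the leaf reached.

To understand the algorithm, suppose that under label $y$ the balance had density proportional to $e^{yx}g_S(x)$. Then $x$ would be real evidence, with log-likelihood ratio $2x$. A withdrawal splits off a piece of this evidence that has nearly the law of the requested advice, and the later deposit restores it.

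The split is possible because $\Lambda_\emptyset$ remains strongly convex after the pending $\ell_w$ are subtracted. Ensuring this for all weights at once requires curvature of order $b/|\eta|$. Integrating that curvature produces the factor $\ln r$.

## 4 Analysis

We proceed in five steps. Proofs not given in the main text are in Appendix A.

**Step 1: Settle the case of one batch.** Run the policy on fair coins. Every prefix of the resulting path could have been bought upfront, so a cheap prefix must have large $B$. By (2), cheap prefixes are then also likely under real advice. The policy must either keep spending at these nodes or stop and risk an error.

**Lemma 4.1.** *Every policy satisfies $J(\pi)\ge\frac34\mathrm{OPT}_1^2$.*

In particular, if $\mathrm{OPT}_\infty=0$ then every $\mathrm{OPT}_r$ is zero. We exclude this trivial case in Sections 4 and 5.

**Step 2: Limit the evidence collected.** The *$H$-truncation* of a policy stops as soon as the total size of its queries reaches $H$, and predicts the more likely label.

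**Lemma 4.2.** *Truncation increases the cost by at most $\frac12e^{-2H/5}$ and does not increase the number of batches.*

**Step 3: Show that a deposit undoes a withdrawal.** Write $A_wg(x)=\frac12\big(g(x-w)+g(x+w)\big)$.

**Lemma 4.3.** *Let $S'$ be $S$ with $w$ appended, and suppose $a(S')<b$. Then, pointwise,*
$$e^{-4a(w)(1/b+1/r)}\,g_S\le A_wg_{S'}\le e^{a(w)/r}\,g_S.$$

The right inequality is a Chernoff bound. The left inequality reverses it, using the curvature that remains in $\Lambda_{S'}$.

**Step 4: Compare leaf probabilities.** An additive approximation would be of little use, since the policy may spend heavily on very rare paths. The next lemma gives multiplicative control on every path.

**Lemma 4.4.** *Let $\pi$ be $rb$-truncated. Then DEFER uses at most $r$ batches. Under either label $y$, it reaches each leaf $v$ with probability at most $\kappa P_y(v)$, where*
$$\kappa=1.1\,e^{4r+b(9+4\ln r)}.$$

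**Step 5: Tune the batch size.** It remains to choose $b$ so that truncation at $rb$ is harmless.

**Theorem 4.5.** *For every $r\ge1$, we have $\mathrm{OPT}_r\le 2e^{4r}\,\mathrm{OPT}_\infty^{\,1-(23+10\ln r)/r}$.*

*Proof.* Take a policy of cost $s\le\frac12$ and set $b=\frac5{2r}\ln\frac1s$. If $b<1$, then $s>e^{-2r/5}$ and the bound with $s$ in place of $\mathrm{OPT}_\infty$ is trivial.

Otherwise, the $rb$-truncation has cost at most $\frac32s$ by Lemma 4.2. DEFER predicts as the leaf it reaches does, and pays only for queries on the path to that leaf. By Lemma 4.4 its cost is at most
$$\tfrac32\kappa s\le2e^{4r}s^{1-(23+10\ln r)/r}.$$
Let $s$ tend to $\mathrm{OPT}_\infty$. ∎

## 5 Posted Prices and Lower Bounds

With posted prices, buying an expert early does no harm beyond its price. We can then remove the factor $K$ from the argument of Section 2 and obtain the exact exponent.

**Lemma 5.1.** *Assume posted prices and let $X>0$. There is a set $G_X$ of experts, of total price at most $13X$, with the following property. For every policy $\tau$ that spends at most $X$ on every path, some randomized rule using only the advice of $G_X$ has, under each label, at most four times the error probability of $\tau$.*

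The rule runs $\tau$ twice and fabricates the advice of experts outside $G_X$, favouring a different label in each run. If the runs disagree, the unused members of $G_X$ decide.

**Theorem 5.2.** *With posted prices, $\mathrm{OPT}_r\le60r\,\mathrm{OPT}_\infty^{\,r/(r+1)}$.*

The matching lower bound comes from a jury of $2r+1$ equally accurate experts with geometrically increasing prices.

**Theorem 5.3.** *For every $r\ge1$ and $q\in(0,\frac14]$, there are $2r+1$ experts with posted prices such that*
$$\mathrm{OPT}_\infty\le(4q)^{r+1}\qquad\text{and}\qquad\mathrm{OPT}_r\ge\tfrac12(q/2)^r\ge\tfrac12\,8^{-r}\,\mathrm{OPT}_\infty^{\,r/(r+1)}.$$
*With $\frac14$ in place of the leading $\frac12$, the same holds for nondecreasing Lipschitz productivity functions, whose Lipschitz constant depends on $q$ and $r$.*

Letting $q\to0$ rules out every exponent larger than $r/(r+1)$.

## 6 Unknown Productivity Functions

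We return to the online problem. The $p_j$ are unknown and $L$-Lipschitz. The labels $y_1,\dots,y_T$ are fixed arbitrarily, and each is revealed after its round. Let $c_{t,j}$ be the payment to expert $j$ in round $t$, with $c_{t,j}=0$ if $j$ is not queried. Define
$$R_T^{(r)}=\mathbb E\sum_{t=1}^T\Big(\mathbf 1[\hat y_t\ne y_t]+\lambda\sum_{j=1}^Kc_{t,j}\Big)-T\,\mathrm{OPT}_r.$$

For $T\ge2$, set
$$N=\max\big\{1,\lceil(L^2T)^{1/3}\rceil\big\},\qquad D=1+\tfrac32\lceil\log_2T\rceil,\qquad\beta=\ln(2KNT^2).$$
Let $\Pi$ be the finite set of deterministic $r$-batch policies that use payments in $\{0,\frac1N,\dots,\frac{N-1}N\}$ and spend at most $D-1$ on every path. Let $n_{t,j}(c)$ and $\hat p_{t,j}(c)$ be the number of uses and the empirical accuracy of query $(j,c)$ before round $t$. Writing $\mathrm{kl}$ for the Bernoulli relative entropy, let
$$\mathcal P_t=\big\{\tilde p:\ n_{t,j}(c)\,\mathrm{kl}\big(\hat p_{t,j}(c),\tilde p_j(c)\big)\le\beta\text{ for every query }(j,c)\text{ used so far}\big\}.$$
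In round $t$ the learner minimizes $J_{\tilde p}(\pi)$, the cost under accuracies $\tilde p$, over $(\pi,\tilde p)\in\Pi\times\mathcal P_t$. It runs the minimizing policy with a random sign, as in Section 2.

**Theorem 6.1.** *For every $r$ and $\lambda$, this learner uses at most $r$ batches per round and satisfies*
$$R_T^{(r)}=\widetilde{\mathcal O}\big(\sqrt{KT}+\sqrt K\,L^{1/3}T^{2/3}\big).$$
*Conversely, there is an absolute constant $c_0>0$ with the following property. If $T\ge\max\{L^{-2},LK^{3/2}\}$ and $\lambda\le c_0(L/T)^{1/3}/\sqrt K$, then every learner, even a fully sequential one, has*
$$R_T^{(r)}\ge R_T^{(1)}\ge c_0\sqrt K\,L^{1/3}T^{2/3}$$
*on some instance.*

So, in the worst case over $\lambda$, competing with sequential policies is no harder statistically than competing with upfront ones, up to logarithmic factors. The lower bound is consistent with the $\sqrt T$ rate of Van der Hoeven et al. (2023), because their benchmark is larger than $\mathrm{OPT}_1$.

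## 7 Future Work

We have determined the worst-case price of paying upfront within a factor of two, and the exact exponent for any number of batches under posted prices. For general productivity functions we have not determined whether the factor $\ln r$ is necessary. The constants in Theorem 4.5 are not optimized, and its exponent exceeds $\frac12$ only for large $r$. In particular, the general two-batch exponent is only known to lie in $[\frac12,\frac23]$.

The learner of Section 6 is not computationally efficient. It would also be interesting to know how the hierarchy for $r\ge2$ changes when the Lipschitz constant stays bounded as the cost tends to zero.

## A Proof Details

### Proof of Lemma 4.1

Let $u=\mathrm{OPT}_1$, let $\varepsilon$ be the error probability of $\pi$, and let $m(v)$ be the spending on the path to $v$. Buying that path upfront and applying (3) gives $u\le m(v)+B(v)/2$. Hence $d(v)=(u-m(v))_+$ satisfies $d(v)\le\min\{u,B(v)/2\}$, and by (2),
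$$\bar P(v)\ge Q(v)B(v)\ge2Q(v)d(v).$$

If $v$ pays $c_v$ and $v'$ is either of its children, then $2d(v)\lambda c_v\ge d(v)^2-d(v')^2$. Telescoping along a $Q$-random path that ends at leaf $V$, the expected spending is
$$\sum_v\bar P(v)\lambda c_v\ge u^2-\mathbb E_Q\,d(V)^2\ge u^2-u\,\mathbb E_Q\,d(V).$$
With sums over leaves, Cauchy–Schwarz gives
$$\mathbb E_Q\,d(V)\le\tfrac12\sum\sqrt{P_+P_-}\le\tfrac12\sqrt{\sum\min\{P_+,P_-\}\sum\max\{P_+,P_-\}}\le\tfrac12\sqrt{2\varepsilon\cdot2}=\sqrt\varepsilon.$$
Thus $J(\pi)\ge u^2-u\sqrt\varepsilon+\varepsilon\ge\frac34u^2$. ∎

### Proof of Lemma 4.2

Spending does not increase. By (2), the leaves at which the truncation acts contribute error
$$\tfrac12\sum\min\{P_+,P_-\}\le\tfrac12\sum QB\le\tfrac12e^{-2H/5}.$$
The position of a cut inside a batch depends on the queries of that batch but not on their answers. So no extra batch is needed. ∎

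### Proof of Lemma 4.3

We first check that
$$\ell_w''(\eta)=\frac{w\omega}{\cosh^2(\omega\eta)}\le a(w)\psi(\eta). \tag{4}$$
For $w\le1$, this follows from $\omega=w$ and $\psi\ge1$. For $w>1$, use $\omega\le r$ and $\cosh^2t\ge|t|$.

By (4), both $\Lambda_S''$ and $\Lambda_{S'}''$ are at least $b\psi\ge1$. Therefore $\phi_S=-\ln g_S$, the convex conjugate of $\Lambda_S$, is finite and $C^2$, with $\phi_S'=(\Lambda_S')^{-1}$. The same holds for $S'$. The case $w=0$ is trivial, so assume $w>0$. Note that $a(w)<b$ and $b\ge1$ imply $w\le b$.

*Right inequality.* For every $\eta$,
$$A_wg_{S'}(x)\le e^{\Lambda_{S'}(\eta)-\eta x}\cosh(w\eta).$$
If $w\le r$, then $\ln\cosh(w\eta)=\ell_w(\eta)$. If $w>r$, then $a(w)=w$ and $\ln\cosh(w\eta)\le w|\eta|\le\ell_w(\eta)+\frac wr\ln2$. In both cases, take the infimum over $\eta$.

*Left inequality.* Fix $x$, and choose $\eta$ with $\Lambda_S'(\eta)=x$. Let $F$ be a random sign with mean $\tanh(\omega\eta)$. Its relative entropy from a fair coin is
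$$I=\omega\eta\tanh(\omega\eta)-\ln\cosh(\omega\eta)\ge0.$$
Jensen's inequality gives
$$\ln A_wg_{S'}(x)\ge-I-\mathbb E\,\phi_{S'}(x-wF). \tag{5}$$
The mean of $x-wF$ is $x_0=x-\ell_w'(\eta)=\Lambda_{S'}'(\eta)$. Consequently
$$\phi_{S'}(x_0)=\eta x_0-\Lambda_{S'}(\eta)=\phi_S(x)-\frac w\omega I\le\phi_S(x)-I. \tag{6}$$
The variable $x-wF$ lies within $2w\le2b$ of $x_0$. By (4), its variance is
$$\frac w\omega\,\ell_w''(\eta)\le\Big(1+\frac br\Big)a(w)\psi(\eta).$$

We now bound $\phi_{S'}''$ near $x_0$. The function $1/\psi(t)=\min\{1,\max\{1/r,|t|\}\}$ is $1$-Lipschitz. Hence $\chi(\xi)=1/\psi(\phi_{S'}'(\xi))$ is Lipschitz and satisfies, almost everywhere,
$$|\chi'|\le\phi_{S'}''\le\chi/b.$$
Since $\chi(x_0)=1/\psi(\eta)$, Grönwall's inequality gives $\phi_{S'}''\le e^2/(b\psi(\eta))$ on $[x_0-2b,x_0+2b]$. By Taylor's theorem,
$$\mathbb E\,\phi_{S'}(x-wF)\le\phi_{S'}(x_0)+\frac{e^2}2\,a(w)\Big(\frac1b+\frac1r\Big).$$
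Combine this with (5), (6) and $e^2/2<4$. ∎

### Proof of Lemma 4.4

Each batch has size at least $b$, so after $r$ batches the walk is at a leaf. For the same reason, at most $r$ nonempty pending lists are formed, counting a final list that is never issued. The deferred queries thus have total size less than $rb$. All queries lie on one path of $\pi$, so no expert is paid twice.

Fix $y$ and let $M=\int e^{-|x|}g_\emptyset(x)\,dx$. The list $S$ on arrival at a node $v$ is determined by $v$. Let $\mu$ be the density of the balance restricted to the event that $v$ is reached, so that $\int\mu$ is the probability of this event. We claim that
$$\mu(x)\le\frac\Gamma M\,P_y(v)\,e^{yx}g_S(x)\prod_{w'\in S}\cosh w'. \tag{7}$$
Here $\Gamma$ starts at $1$. It is multiplied by $e^{4a(w)(1/b+1/r)}$ at each withdrawal and by $e^{a(w)/r}$ at each deposit. At the root, (7) holds because $e^{-|x|}\le e^{yx}$.

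*Withdrawal.* Let $x'=x-wf$. The density at child $f$ is
$$\mu'(x')=\mu(x)\,\frac{g_{S'}(x')}{2A_wg_{S'}(x)}.$$
Apply the left inequality of Lemma 4.3 and the identity
$$\tfrac12e^{yx}=\frac{e^{ywf}}{2\cosh w}\cdot e^{yx'}\cosh w.$$
The first factor on the right is $\mathbb P_y(Z=f)$, so (7) holds at the child.

*Deposit.* Treat the pending queries one at a time, each step reducing a list $S'$ to a list $S$. The advice being deposited has not influenced the walk or the balance. Hence $\mu$ is replaced by
$$\sum_{z=\pm1}\frac{e^{ywz}}{2\cosh w}\,\mu(x-wz).$$
This operation sends $e^{yx}g_{S'}(x)\cosh w$ to $e^{yx}A_wg_{S'}(x)$, and the right inequality of Lemma 4.3 restores (7). The query that closes the batch receives its own independent real answer. This multiplies $\mu$ and $P_y(v)$ by the same factor.

At a leaf, deposit any remaining pending advice for the purpose of the analysis. This does not change $\int\mu$. We then have $\ln\Gamma\le rb(4/b+5/r)=4r+5b$, so
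$$\int\mu\le e^{4r+5b}\,P_y(v)\,\frac1M\int e^{yx}g_\emptyset(x)\,dx.$$

Since $\int_0^1\psi=1+\ln r$ and $\int_0^1\eta\psi(\eta)\,d\eta\ge\frac12$,
$$\Lambda_\emptyset(\pm2)=2b\int_0^2(2-\eta)\psi(\eta)\,d\eta\le4b(1+\ln r).$$
Using $g_\emptyset(x)\le e^{\Lambda_\emptyset(2)-2|x|}$, we obtain $\int e^{yx}g_\emptyset\le\frac43e^{4b(1+\ln r)}$.

Finally, $\Lambda_\emptyset(\eta)\ge\eta^2$ gives $g_\emptyset(x)\ge e^{-x^2/4}$. Jensen's inequality under the Laplace density then gives $M\ge2e^{-1/2}$. Since $\frac23\sqrt e<1.1$, the lemma follows. ∎

### Proof of Lemma 5.1

We may assume that $\tau$ is deterministic and pays exactly the posted prices. Indeed, uninformative queries can be replaced by internal coins, on which we condition.

Discard the experts of price above $X$. If the rest have total price at most $13X$, take them all and run $\tau$. Otherwise sort them by decreasing ratio of size to price, with free experts first. Let $G_X$ be the shortest prefix of total price at least $12X$. If it contains an expert of infinite weight, follow that expert. If not, let $\theta/X$ be the ratio of its last member. Then:

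- on any path of $\tau$, the queries outside $G_X$ have total size at most $\theta$;
- after removing from $G_X$ any experts of total price at most $2X$, the rest have total size at least $10\theta$.

For $\sigma\in\{-1,1\}$, *run $\sigma$* walks down $\tau$ and answers queries in $G_X$ with real advice. It keeps a number $W<2$, initially $1$. At an outside query of weight $w$, put
$$W_f=W\,e^{2\sigma wf}\,\frac{\cosh w}{\cosh3w},\qquad\text{so that}\qquad\sum_f\mathbb P_\sigma(Z=f)\,W_f=W.$$
Draw the answer $f$ with probability proportional to $\mathbb P_\sigma(Z=f)(2-W_f)_+$, and set $W\leftarrow W_f$. The normalizer is at least $2-W>0$, where $W$ is the value before the update.

For a leaf $v$, let $P^{\rm out}_y(v)$ be the factor of $P_y(v)$ that comes from outside queries. Let $\nu_\sigma(v)$ be the product of the corresponding fabrication probabilities. Telescoping gives $\nu_\sigma(v)\le2P_\sigma^{\rm out}(v)$. Moreover,
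$$\ln\frac{\cosh3w}{\cosh w}=\int_w^{3w}\tanh t\,dt\le4a(w).$$
Since $W<2$ at every leaf that the run can reach, such leaves satisfy $P_\sigma^{\rm out}(v)\le2e^{4\theta}P_{-\sigma}^{\rm out}(v)$.

Let $\varepsilon_y$ be the error probability of $\tau$ under label $y$. Under this label, run $y$ errs with probability at most $2\varepsilon_y$, and run $-y$ with probability at most $4e^{4\theta}\varepsilon_y$.

If the two runs agree, output their prediction. Otherwise output the weighted majority of the members of $G_X$ that neither run used. Conditionally on the runs, that advice is fresh, so by (2) and (3) the vote errs with probability at most $\frac12e^{-4\theta}$. An error requires either that run $y$ errs, or that run $-y$ and the vote both err. The total probability is at most $2\varepsilon_y+2\varepsilon_y$. ∎

### Proof of Theorem 5.2

Take a policy $\pi$ of cost $s\le\frac12$, and let $X_i=s^{1-i/(r+1)}$ for $0\le i\le r$. Let $\tau_{i,\sigma}$ follow $\pi$, except that it stops and predicts $-\sigma$ rather than let its spending exceed $X_i$. Apply Lemma 5.1 to $\tau_{i,\sigma}$, and say that the resulting rule $(i,\sigma)$ *fires* if it outputs $\sigma$.

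Let the label $y$ be uniform. Rule $(i,-y)$ fires with probability at most $4s$. By Markov's inequality and $X_i\le1$, rule $(i,y)$ fails to fire with probability at most $4s/X_i$.

In batch $i=1,\dots,r$, buy the members of $G_{X_i}$ not yet bought. If some rule $(i,\sigma)$ fires, stop and predict such a $\sigma$. If none ever fires, guess. Batch $i$ is reached with probability at most $4s/X_{i-1}$, which also holds for $i=1$ because $X_0=s$. The cost is at most
$$\sum_{i=1}^r\Big(13X_i\,\frac{4s}{X_{i-1}}+4s\Big)+\frac{4s}{X_r}\le(56r+4)\,s^{r/(r+1)}.$$
Let $s$ tend to $\mathrm{OPT}_\infty$. ∎

### Proof of Theorem 5.3

Let $\lambda=1$, and let every expert have accuracy $1-q$ when paid its price. There are $r+1$ free experts and $r$ paid ones. Paid expert $i$ has price $q^{r+1-i}$.

Query the free experts, then the paid ones in order, until one label has $r+1$ votes. Paid expert $i$ is queried only if at least $i$ of the preceding $r+i$ experts are wrong. Hence
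$$\mathrm{OPT}_\infty\le\binom{2r+1}{r+1}q^{r+1}+\sum_{i=1}^r\binom{r+i}iq^i\,q^{r+1-i}\le2\binom{2r+1}rq^{r+1}\le(4q)^{r+1}.$$

Suppose that a deterministic $r$-batch policy has cost below $\zeta=\frac12q^r(1-q)^r$. Follow it on the answer vector in which $r$ of the free experts say $+1$ and all other experts say $-1$. We claim by induction that batch $k$ contains no paid expert $i\ge k$.

By the induction hypothesis, the history before batch $k$ has at most $r$ positive and at most $k-1$ negative answers. Its $\bar P$-probability is therefore at least $\frac12(1-q)^rq^{k-1}$. A paid expert $i\ge k$ has price at least $q^{r+1-k}$, so buying one would contribute at least $\zeta$ to the cost. This proves the claim.

The final history thus has at most $r$ answers of each sign. Its probability is at least $2\zeta$ under both labels, so the error probability is at least $\zeta$, a contradiction. Hence $\mathrm{OPT}_r\ge\zeta\ge\frac12(q/2)^r$.

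For the Lipschitz version, replace each jump by a linear ramp on $[c_j^*/2,c_j^*]$. This does not increase $\mathrm{OPT}_\infty$. A payment on the ramp can be imitated in the original instance by paying $c_j^*$ and adding noise, which at most doubles the spending. So $\mathrm{OPT}_r$ falls by at most a factor of two. ∎

### Proof of Theorem 6.1

Let $h^2(p,p')=(\sqrt p-\sqrt{p'})^2+(\sqrt{1-p}-\sqrt{1-p'})^2$. Recall that $h$ is a metric and that
$$h^2(p,p')\le\mathrm{kl}(p',p)\le\frac{(p-p')^2}{p(1-p)}.$$
We need a form of Hellinger subadditivity. It is known up to constants (Jayram, 2009), and we include a proof for completeness.

**Lemma A.1.** *Let $P,P'$ be leaf distributions on the same binary tree, with branching probabilities $p_v,p_v'$. Then*
$$\mathrm{TV}(P,P')\le2\Big(\mathbb E_P\sum_{v\text{ on the path}}h^2(p_v,p_v')\Big)^{1/2}.$$

*Proof.* At a node, let $Y$ be the square root of the likelihood ratio of $P'$ to $P$ for the branch taken. Under $P$ we have $\mathbb E(1-Y)=h^2/2$ and $\mathbb E(1-Y)^2\le h^2$.

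Put $F(x)=(1-x)_+^2$. For $x\le1$, expanding $\big((1-x)+x(1-Y)\big)^2$ gives $\mathbb EF(xY)\le F(x)+xh^2$. For $x\ge1$, we have $\mathbb EF(xY)\le\mathbb EF(Y)\le h^2$. The product $R$ of the $Y$'s along the path therefore satisfies $\mathbb EF(R)\le\mathbb E\sum h^2$. Finally,
$$\mathrm{TV}(P,P')=\mathbb E(1-R^2)_+\le2\,\mathbb E(1-R)_+\le2\sqrt{\mathbb EF(R)}.\qquad∎$$

*Discretization.* An optimal $r$-batch policy exists by compactness. At any batch boundary reached with positive probability, its conditional future cost is at most $\frac12$, since it could stop. Each batch therefore spends at most $\frac12$, and future spending exceeds $1$ with conditional probability at most $\frac12$. Iterating, total spending exceeds $3k/2$ with probability at most $2^{-k}$.

Stop this policy before any batch that would take its spending above $D-1$, and then truncate it at $H=\frac52\ln T$. The two changes add at most $2/T$ to its cost. Its loss now lies in $[0,D]$, and each path has at most $H+1$ queries of weight at least $1$.

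Round all payments down to the grid. No path spends more, and each accuracy moves by at most $L/N$. By coupling, changing the queries of weight at least $1$ moves the leaf distribution by at most $(H+1)L/N$ in total variation. The other queries have $p(1-p)>\frac1{10}$, so by Lemma A.1 changing them moves it by at most $2\sqrt{10K}\,L/N$. Thus
$$\min_{\pi\in\Pi}J_p(\pi)\le\mathrm{OPT}_r+\frac2T+D\big(H+1+7\sqrt K\big)\frac LN.$$

*Optimism.* The Chernoff bound and a union bound over queries and sample sizes give $\mathbb P(p\notin\mathcal P_t)\le2KNTe^{-\beta}=1/T$. Let $(\pi_t,\tilde p_t)$ be the learner's choice. If $p\in\mathcal P_t$, the triangle inequality gives
$$h^2\big(p_j(c),\tilde p_{t,j}(c)\big)\le\frac{4\beta}{\max\{1,n_{t,j}(c)\}}.$$
Writing $\mathbb E_t$ for expectation given the past, Lemma A.1 then yields
$$J_p(\pi_t)\le\min_{\pi\in\Pi}J_p(\pi)+4D\bigg(\beta\,\mathbb E_t\sum_{(j,c)\text{ queried in round }t}\frac1{\max\{1,n_{t,j}(c)\}}\bigg)^{1/2}.$$
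Over all rounds, the inner sums total at most $KN(2+\ln T)$. By Cauchy–Schwarz,
$$R_T^{(r)}\le D+2+D\big(H+1+7\sqrt K\big)\frac{LT}N+4D\sqrt{\beta KNT(2+\ln T)}.$$
The choice of $N$ gives the upper bound.

*Lower bound.* For a large absolute constant $C$, now let $N=\lceil C(L^2T)^{1/3}\rceil$ and $\gamma=L/(2N)$. The assumptions on $T$ give
$$\frac{(L/T)^{1/3}}{4C}\le\gamma\le\frac1{4\sqrt K}.$$
Split $[0,1]$ into $N$ equal cells, and give each expert an independent uniformly random cell. Let $p_j$ equal $\frac12$ plus a tent of height $\gamma$ supported on that cell. Draw the labels independently and uniformly.

Consider the majority vote of $k=2m+1\in\{K-1,K\}$ experts of common accuracy $p$. For $p\in[\frac12,\frac12+\gamma]$, its accuracy has derivative
$$k\binom{2m}m\big(p(1-p)\big)^m\ge\sqrt{k/2}\,(1-4\gamma^2)^m\ge\tfrac13\sqrt K.$$
Paying these experts at their peaks shows that $\mathrm{OPT}_1\le\frac12-\frac13\gamma\sqrt K+\lambda K$.

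Call a query a *hit* if its payment lies in the expert's cell. Fix $j$ and condition on the other experts' cells. Let $n_i$ count the queries to $j$ with payment in cell $i$. Let $\mathbb E_i$ refer to the instance with the tent in cell $i$, and $\mathbb E_0$ to the instance with $p_j\equiv\frac12$. The relative entropy from the latter law to the former is at most $4\gamma^2\mathbb E_0n_i$, so Pinsker's inequality gives
$$\mathbb E_in_i\le\mathbb E_0n_i+T\gamma\sqrt{2\,\mathbb E_0n_i}.$$
Averaging over $i$, expert $j$ is hit at most $T/N+T\gamma\sqrt{2T/N}\le2T/C$ times in expectation.

Under fair-coin advice, every policy errs with probability $\frac12$. By Lemma A.1, the error probability in a round is therefore at least $\frac12-4\gamma\sqrt{\mathbb E[\text{hits in that round}]}$. Summing over rounds and applying Jensen's inequality, the average regret is at least
$$T\gamma\sqrt K\Big(\tfrac13-4\sqrt{2/C}\Big)-\lambda KT.$$
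Choose $C$ so that $4\sqrt{2/C}\le\frac16$, and set $c_0=1/(48C)$. Then $\lambda K\le\gamma\sqrt K/12$, so the average regret is at least $T\gamma\sqrt K/12\ge c_0\sqrt K L^{1/3}T^{2/3}$. Some fixed choice of cells and labels has at least this regret. ∎
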